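# Composite federated learning converges with few or many local updates, but can fail in between

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the composite Federated Learning (FL) algorithm of Zhang, Hu, and Johansson behaves when the local step size is fixed and the number of local updates grows. For strongly convex losses and full gradients, the answer is not monotone. Short rounds and long rounds both give exact linear convergence for every convex regularizer. For every round length in between, up to constant factors at the two ends, the algorithm fails on a Lasso problem with two workers and nine variables. We determine the worst-case residual error in this range up to an absolute constant. As a consequence, no tuning with a local step size at most $1/L$ improves on the order of the worst-case rate of proximal gradient descent.

## 1. Introduction

In Federated Learning (FL), workers save communication by taking several local updates between messages to the server [3]. When the model must be sparse or satisfy constraints, the training problem has the composite form

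$$
\operatorname*{minimize}_{x\in\mathbb R^d}\ F(x):=f(x)+g(x),\qquad f:=\frac1n\sum_{i=1}^n f_i. \tag{1}
$$

Here, the loss $f_i$ of worker $i$ is $\mu$-strongly convex and $L$-smooth, and $g$ is convex. The losses need not resemble one another. We write $x^\star$ for the solution and $\kappa=L/\mu$.

Zhang, Hu, and Johansson [1] solve (1) with $\tau$ drift-corrected local updates of step size $\eta$ and a server step size $\eta_g$. Their method has two distinctive ingredients: the local proximal parameter grows during a round, and the workers transmit their models before the proximal operator is applied. Their guarantee requires the *round length* $T:=\eta\tau$ to be at most of order $\mu/L^2$. It also contains a residual error proportional to $B_g^2$, where $B_g$ bounds the subgradients of $g$.

The experiments in [1] are more favorable. They use $\eta_g=1$, show no residual with full gradients, and improve when $\tau$ increases at fixed $\eta$. This raises a question: **for a fixed $\eta\le 1/L$, which numbers of local updates are safe, and how large is the error for the others?**

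### 1.1 Contribution

We measure the residual error by

$$
\mathcal R:=\limsup_{R\to\infty}\frac1R\sum_{r=1}^R\|x^{r+1}-x^\star\|^2,
$$

where $x^r$ is the global model. For full gradients, $\eta\le1/L$, and $\eta_g=1$, we prove the following, with $C_0$ an absolute constant.

| Round length | Worst-case residual |
|---|---|
| $T\le 1/(100L)$ | $0$, with linear convergence |
| $C_0/L\le T\le 1/(C_0\mu)$ | $\Theta(\kappa T^2B_g^2)$ |
| $T\ge 400/\mu$ | $0$, with linear convergence |

The last two rows are the main results. They show that adding local updates can destroy convergence, and that adding still more always restores it. The first row is the expected small-step behavior, included to locate the lower end of the unstable range. Our counterexample extends to every server step size, and this rules out acceleration by tuning.

### 1.2 Related Work

**Smooth FL problems.** For $g=0$, the algorithm of [1] is SCAFFOLD [4] with full participation. The analyses in [4, 5] take $T=O(1/L)$. ProxSkip [6] uses a random number of local updates and needs $O(\sqrt\kappa\log(1/\varepsilon))$ rounds in expectation. Its mean round length $1/\sqrt{\mu L}$ is the geometric center of our unstable range.

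**Composite FL problems.** Federated dual averaging was introduced in [7]. The follow-up [2] of [1] treats non-convex losses under $\eta_gT\le1/(10L)$, again with a residual that depends on $B_g$. FedNMap [8] removes this residual by changing the algorithm, and keeps $T=O(1/L)$. REC-FedDyn [9] achieves $O(\sqrt\kappa\log(1/\varepsilon))$ rounds using adaptive local solves and a proximal step at the server only. To our knowledge, neither convergence for long rounds nor a matching lower bound on the residual was known for the algorithm of [1].

**Proof techniques.** Lemma 3.3 uses the standard estimate-sequence argument for dual averaging [10, 11, 12]. Its conclusion is the relative-error condition of Solodov and Svaiter [13] at the limiting tolerance one. Our Lyapunov function is motivated by the dual interpretations of parallel Dykstra and CoCoA⁺ [14, 15]. The residual upper bound uses a quadratic energy of the type in [6]. The counterexample adapts instability under circulatory forces, a classical phenomenon in mechanics [16]. Cycles have also been found for Bregman Douglas–Rachford splitting in matrix scaling, by Ma and by Lemley; see [17].

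**Notation.** A bar denotes an average over workers, as in $\bar z=\frac1n\sum_i z_i$ and $\overline{\|z_i\|^2}=\frac1n\sum_i\|z_i\|^2$. We write $P_{tg}(y)=\arg\min_z\{tg(z)+\frac12\|z-y\|^2\}$ and denote the convex conjugate by $g^*$. When the round index is omitted, superscripts $-$ and $+$ refer to the previous and next round.

## 2. The Algorithm

Let $\tilde\eta=\eta_gT$, let $x^1\in\operatorname{dom}\partial g$, and set $c_i^1=0$. In terms of the post-proximal models, the algorithm of [1] with full gradients is

$$
\begin{aligned}
&z_{i,0}^r=x^r,\qquad z_{i,t}^r=P_{t\eta g}\Big(x^r-\eta\sum_{l<t}\big(\nabla f_i(z_{i,l}^r)+c_i^r\big)\Big),\quad 1\le t\le\tau,\\
&G_i^r=\frac1\tau\sum_{t<\tau}\nabla f_i(z_{i,t}^r),\qquad x^{r+1}=P_{\tilde\eta g}(x^r-\tilde\eta\bar G^r),\qquad c_i^{r+1}=\bar G^r-G_i^r .
\end{aligned}\tag{2}
$$

This is equation (2) of [1], whose $P_{\tilde\eta g}(\overline x^r)$ is our $x^r$.

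**Normalized form.** Since the proximal parameter $t\eta$ matches the number of accumulated gradients, linear terms can be moved between the losses and the regularizer. Translate $x^\star$ to the origin and make the replacements

$$
\begin{aligned}
f_i&\leftarrow T\big(f_i-f_i(0)-\langle\nabla f_i(0),\cdot\rangle\big),\\
g&\leftarrow T\big(g-g(0)+\langle\nabla f(0),\cdot\rangle\big),\\
c_i&\leftarrow u_i:=T\big(c_i+\nabla f_i(0)-\nabla f(0)\big).
\end{aligned}
$$

With $\eta$ replaced by $1/\tau$, the models in (2) are unchanged. The new $f_i$ and $g$ are nonnegative and vanish at $0$. Each $f_i$ is $\nu$-strongly convex and $K$-smooth, where

$$
\nu:=\mu T,\qquad K:=LT.
$$

Write $\beta=\eta_g$ and $z_i=z_{i,\tau}$, and let $G_i$ now refer to the normalized losses. Each round satisfies

$$
\begin{aligned}
z_i+s_i&=x-u_i-G_i,&& s_i\in\partial g(z_i),\\
x^++\beta\pi&=x-\beta\bar G,&&\pi\in\partial g(x^+),\\
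u_i^+&=\bar G-G_i,&&\bar u=0.
\end{aligned}\tag{3}
$$

Conversely, any initial $u_i^1$ with mean zero is compatible with $c_i^1=0$: take the original losses $(f_i+\langle u_i^1,\cdot\rangle)/T$ and regularizer $g/T$.

**Why long rounds should help.** As $\tau\to\infty$, worker $i$ minimizes $f_i+g+\langle u_i,\cdot\rangle$. A round then resembles a parallel block-coordinate step on the dual objective $\overline{f_i^*(G_i)}+g^*(-\bar G)$. This suggests building a Lyapunov function from the dual objective.

## 3. Analysis

All proofs are in the Appendix. We work under the following assumptions.

**Assumption 3.1.** Each original loss $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$. The regularizer $g$ is proper, closed, and convex.

**Assumption 3.2.** The workers use full gradients and $0<\eta\le1/L$.

In normalized form, define the Fenchel–Young gap

$$
\Delta_i(z,G):=f_i(z)+f_i^*(G)-\langle G,z\rangle\ge0.
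$$

The next lemma summarizes a local loop of any length.

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, every round satisfies $\Delta_i(z_i,G_i)\le\frac12\|z_i-x\|^2$.*

Let $X=\overline{\|z_i-x^+\|^2}$ and $Y=\overline{\|z_i-x\|^2}$. For long rounds, we use the Lyapunov function

$$
\Omega:=W+\tfrac{15}{16}X+\tfrac18Y,\qquad W:=\overline{f_i^*(G_i)}+g^*(\pi)+\langle\bar z,x^+-x\rangle. \tag{4}
$$

The term $W$ is the dual objective, adjusted for the motion of the global model. The terms $X$ and $Y$ measure client drift from the new and old global models.

**Theorem 3.4 (long rounds).** *Under Assumptions 3.1 and 3.2, if $\eta_g=1$ and $T\ge400/\mu$, then for all $R\ge1$,*

$$
\|x^{R+1}-x^\star\|^2\le2\Omega^R\le2\Big(1-\frac1{17LT}\Big)^{R-1}\Omega^1 .
$$

Theorem 3.4 allows $\eta=1/L$ and arbitrarily large $\tau$. It needs no subgradient bound, so it covers all closed convex constraints. The next theorem shows that the order $1/\mu$ of its threshold cannot be lowered.

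**Theorem 3.5 (intermediate rounds).** *There is an absolute constant $C_0$ with the following property. Let $0<\mu\le L$, let Assumption 3.2 hold, and suppose that*

$$
L\tilde\eta\ge C_0,\qquad \mu T\le1/C_0. \tag{5}
$$

*(a) If $\eta_g\le3/2$, then for every $B_g>0$ there is a problem satisfying Assumption 3.1, with $n=2$, $d=9$, quadratic losses, and $g=\frac{B_g}3\|\cdot\|_1$, such that*

$$
\liminf_{r\to\infty}\|x^r-x^\star\|^2\ge\frac{\kappa T^2B_g^2}{C_0}.
$$

*This holds for a nonempty open set of initial models with $\|x^1-x^\star\|\le C_0TB_g/\sqrt{\eta_g}$.*

*(b) If $\eta_g>3/2$, there are a problem satisfying Assumption 3.1 and an initial model for which $\liminf_r\|x^r-x^\star\|>0$.*

Part (a) includes both $\eta_g=1$ and the choice $\eta_g=\sqrt n$ of [1]. At the upper end of (5), the residual is of order $\kappa B_g^2/\mu^2$. By comparison, ignoring $g$ and minimizing $f$ gives squared error at most $B_g^2/\mu^2$. For $\eta_g=1$, both the size of the residual and the first condition in (5) are sharp in order.

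**Theorem 3.6 (matching upper bounds).** *Let Assumptions 3.1 and 3.2 hold, and let $\eta_g=1$.*

*(a) If the original $g$ is $B_g$-Lipschitz, then for every $\tau$,*

$$
\mathcal R\le 16\kappa T^2B_g^2+8TB_g^2/\mu .
$$

*In particular, $\mathcal R\le24\kappa T^2B_g^2$ when $T\ge1/L$.*

*(b) If $T\le1/(100L)$, then $\|x^r-x^\star\|^2=O\big((1-\mu T/22)^r\big)$, without any subgradient bound.*

Part (a) gives $\mathcal R=0$ for every $\tau$ when $g=0$. The failure in Theorem 3.5 is therefore caused by the regularizer.

**Corollary 3.7 (no acceleration).** *For all $0<\mu\le L$, $0<\eta\le1/L$, $\eta_g>0$, and $\tau\ge1$, there are a problem satisfying Assumption 3.1 and an initial model such that*

$$
\limsup_{r\to\infty}\|x^r-x^\star\|^{1/r}\ge1-4C_0/\kappa .
$$

The best worst-case factor per round is thus $1-\Theta(1/\kappa)$. With $\eta=1/L$ and $\eta_g=1$, this order is attained at $\tau=1$, where (2) is proximal gradient descent, and again at $\tau=\lceil400\kappa\rceil$.

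## 4. A Lasso Example

We describe the problem behind Theorem 3.5 for $\beta\le4$, in normalized form. Let $J$ be the planar rotation by $90^\circ$. Let $U\in\mathbb R^{3\times2}$ have as its rows the unit vectors at angles $0^\circ$ and $\pm120^\circ$. With $\alpha=20/\sqrt{153}$, set

$$
A_1=\alpha\begin{pmatrix}U\\U/10\end{pmatrix},\quad A_2=\alpha\begin{pmatrix}-UJ/10\\0\end{pmatrix},\quad D=\frac{A_1-A_2}2,\quad e=\frac{(0,0,0,1,1,1)^\top}{\sqrt3}.
$$

Since $U^\top U=\frac32I$ and the rows of $U$ sum to zero, we have $D^\top D=I$ and $D^\top e=0$.

Let $\gamma>0$ be a small absolute constant. Put $h=1$ if $\beta\le3/2$ and $h=2$ if $3/2<\beta\le4$. Define

$$
\omega=\sqrt{\beta/h},\quad \theta=\gamma^3\omega,\quad\lambda=h\gamma\theta,\quad k=K/2,\quad m=2\nu,\quad\epsilon=\gamma\sqrt{m/k},\quad b=\theta\sqrt\gamma\,e.
$$

For $x=(p,q,w)\in\mathbb R^2\times\mathbb R^6\times\mathbb R$ and $(\sigma_1,\sigma_2)=(1,-1)$, let

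$$
\begin{aligned}
f_i(x)&=\frac{\gamma^4}2\|p\|^2+\frac k2\|q-\theta A_ip-\sigma_i\epsilon we\|^2+\frac m2w^2,\\
g(x)&=\lambda\big(\|q+b\|_1-\sqrt3\langle e,q+b\rangle\big)+\frac{h-1}2\|q\|^2 .
\end{aligned}\tag{6}
$$

For $h=1$, Appendix 6.3 converts (6) into an ordinary Lasso problem.

The mechanism is as follows. The variable $p$ and the drift correction form a weakly damped oscillator in the plane. The two workers end each round with different sign patterns. Because they transmit pre-proximal models, the difference of their subgradients enters the correction. This difference always turns the oscillator in the same direction, so it never comes to rest. The difference also has a component of fixed sign along $e$, which the weakly coupled coordinate $w$ amplifies by a factor of order $\sqrt\kappa$.

## 5. Conclusion

For $\eta_g=1$, we have determined, up to absolute constants, the round lengths for which the algorithm of [1] always converges and its worst-case residual in between. With a general regularizer, the algorithm can fail in the range where local training accelerates smooth FL. Our results concern full gradients. The constant $C_0$ is large and has not been optimized, and the exact locations of the two transitions remain open.

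## 6. Appendix

We use the normalized form throughout. The function $\Delta_i(\cdot,G)$ is nonnegative, $\nu$-strongly convex, and $K$-smooth. Therefore

$$
\Delta_i(y,G)+\Delta_i(z,G)\ge\tfrac\nu4\|y-z\|^2, \tag{7}
$$

$$
\|\nabla f_i(z)-G\|^2\le2K\Delta_i(z,G),\qquad \sqrt{2\Delta_i(y,G)}\le\sqrt{2\Delta_i(z,G)}+\sqrt K\|y-z\|. \tag{8}
$$

### 6.1 Proof of Lemma 3.3

Fix a worker and write $z_t=z_{i,t}$. Let $\ell_t$ be the linearization of $f_i$ at $z_t$, and put $\varphi=g+\langle u_i,\cdot\rangle$. Then $z_t$ minimizes the $1$-strongly convex function

$$
\Phi_t(z)=\tfrac12\|z-x\|^2+\frac1\tau\sum_{l<t}(\ell_l+\varphi)(z).
$$

Strong convexity, smoothness, and $K\le\tau$ give

$$
\Phi_{t+1}(z_{t+1})\ge\Phi_t(z_t)+\tfrac12\|z_{t+1}-z_t\|^2+\tfrac1\tau(\ell_t+\varphi)(z_{t+1})\ge\Phi_t(z_t)+\tfrac1\tau(f_i+\varphi)(z_{t+1}).
$$

Also, $\Phi_{t+1}(z_{t+1})\le\Phi_{t+1}(z_t)=\Phi_t(z_t)+\frac1\tau(f_i+\varphi)(z_t)$. Thus $(f_i+\varphi)(z_t)$ is nonincreasing, and summing the first inequality yields $\Phi_\tau(z_\tau)\ge(f_i+\varphi)(z_\tau)$.

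Since $\ell_t(z)=\langle\nabla f_i(z_t),z\rangle-f_i^*(\nabla f_i(z_t))$, Jensen's inequality gives

$$
\Phi_\tau(z_\tau)\le\tfrac12\|z_\tau-x\|^2+\langle G_i,z_\tau\rangle-f_i^*(G_i)+\varphi(z_\tau).
$$

Comparing the two bounds proves the lemma. ∎

### 6.2 Proof of Theorem 3.4

We first bound the change of $W$.

**Lemma 6.1.** *If $\beta=1$, every round $r\ge2$ satisfies*

$$
W-W^-\le\tfrac12Y-X-\overline{\Delta_i(z_i,G_i^-)}+\langle\bar z-\bar z^-,x-x^-\rangle .
$$

*Proof.* By the definition of $\Delta_i$, and since $x^+\in\partial g^*(\pi)$ and $z_i\in\partial g^*(s_i)$,

$$
\begin{aligned}
f_i^*(G_i)-f_i^*(G_i^-)&=\Delta_i(z_i,G_i)-\Delta_i(z_i,G_i^-)+\langle z_i,G_i-G_i^-\rangle,\\
g^*(\pi)-g^*(\pi^-)&\le\langle x^+,\pi-s_i\rangle+\langle z_i,s_i-\pi^-\rangle .
\end{aligned}
$$

From (3), we have $\pi-\bar s=\bar z-x^+$ and $G_i-G_i^-+s_i-\pi^-=2x-x^--z_i$. After adding the two lines and averaging, the inner products sum to

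$$
\overline{\langle z_i,2x-x^--z_i\rangle}+\langle x^+,\bar z-x^+\rangle=-X+\langle\bar z,x-x^-\rangle-\langle\bar z,x^+-x\rangle .
$$

Definition (4) and Lemma 3.3 give the claim. ∎

Next, we compare $\Omega$ with the error and with the client drift.

**Lemma 6.2.** *If $\beta=1$ and $\nu\ge400$, then $\frac12\|x^+\|^2\le\Omega\le(K+3)(X+Y)$.*

*Proof.* Let $Z=\overline{\|z_i\|^2}$, and note that $\|x^+-x\|\le\sqrt X+\sqrt Y$. Since $f_i^*(G_i)=\Delta_i(0,G_i)\ge0$, inequality (7), Lemma 3.3, and Young's inequality give

$$
\overline{f_i^*(G_i)}\ge\tfrac18\big(\tfrac\nu4Z-\tfrac12Y\big),\qquad \langle\bar z,x^+-x\rangle\ge-8Z-\tfrac1{16}(X+Y).
$$

As $g^*\ge0$, we obtain

$$
\Omega\ge\tfrac92Z+\tfrac78X\ge\tfrac12(\sqrt Z+\sqrt X)^2\ge\tfrac12\|x^+\|^2.
$$

For the upper bound, use $g^*(\pi)=\langle\pi,x^+\rangle-g(x^+)$ and $\bar G+\pi=x-x^+$ to write

$$
W=\overline{\Delta_i(x^+,G_i)}-F(x^+)+\langle x-x^+,x^+-\bar z\rangle .
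$$

The first term is at most $Y+KX$ by (8) and Lemma 3.3. The second is nonpositive. The third is at most $(\sqrt X+\sqrt Y)\sqrt X\le\frac32X+\frac12Y$. Substitution into (4) completes the proof. ∎

Now let $N=\overline{\|z_i-z_i^-\|^2}$. As in the last proof,

$$
\overline{\Delta_i(z_i,G_i^-)}\ge\tfrac18\big(\tfrac\nu4N-\tfrac12Y^-\big),\qquad\langle\bar z-\bar z^-,x-x^-\rangle\le8N+\tfrac1{16}(X^-+Y^-).
$$

Lemma 6.1 and $\nu\ge400$ therefore imply

$$
\Omega-\Omega^-\le\tfrac58Y-\tfrac1{16}X-\tfrac78X^--\tfrac92N .
$$

Since $\sqrt Y\le\sqrt{X^-}+\sqrt N$, we have $\frac{11}{16}Y\le\frac{11}{16}(\frac54X^-+5N)\le\frac78X^-+\frac92N$. Hence, by Lemma 6.2,

$$
\Omega-\Omega^-\le-\frac{X+Y}{16}\le-\frac{\Omega}{16(K+3)}.
$$

As $K\ge400$, this gives $\Omega\le(1-\frac1{17K})\Omega^-$. Iterating and applying Lemma 6.2 proves Theorem 3.4. ∎

### 6.3 Proof of Theorem 3.5

If $\beta>4$, take $g=0$ and identical scalar losses $Kx^2/2$. Then $x^+=[1-\beta(1-(1-K/\tau)^\tau)]x$. For $C_0>4$,

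$$
\beta\big(1-(1-K/\tau)^\tau\big)\ge\tfrac12\min\{\beta,\beta K\}>2,
$$

so the iterates diverge from any $x^1\ne0$.

From now on, let $\beta\le4$ and consider (6). We begin with the subgradients of the two workers.

**Lemma 6.3.** *There is an absolute $\delta_0>0$ with the following property. Let $p\ne0$ and $\|y_i-A_ip\|\le\delta_0\|p\|$ for $i=1,2$, and let the last three entries of $y_2$ be positive. If $\xi_i\in\partial\|\cdot\|_1(y_i)$ and $\zeta=(\xi_1-\xi_2)/2$, then*

$$
\langle Jp,D^\top\zeta\rangle>\|p\|/12,\qquad\langle e,\zeta\rangle<-1/2 .
$$

*Proof.* By homogeneity, take $\|p\|=1$. By compactness and closedness of the subdifferential graph, it suffices to prove both strict inequalities when $\xi_i\in\partial\|\cdot\|_1(A_ip)$ and the last three entries of $\xi_2$ equal $1$.

Let $\mathcal N(p)=\|Up\|_1$. The entries of $Up$ sum to zero, so $\mathcal N(p)=2\|Up\|_\infty\ge\sqrt3$ for every unit vector $p$. Checking the vertices of $[-1,1]^3$ shows that $\|U^\top\xi\|\le2$ on this cube. Hence every $\psi\in\partial\mathcal N(p)$ satisfies

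$$
\|\psi\|\le2,\qquad\langle p,\psi\rangle\ge\sqrt3,\qquad|\langle Jp,\psi\rangle|\le1.
$$

By the definitions of $A_i$ and $D$,

$$
D^\top\zeta=\frac\alpha4\Big[\big(I-\tfrac1{10}J\big)(\psi_1+\psi_2)+\tfrac1{10}\psi_3\Big]
$$

for some $\psi_1,\psi_3\in\partial\mathcal N(p)$ and $\psi_2\in\partial\mathcal N(Jp)$. Thus

$$
\langle Jp,D^\top\zeta\rangle\ge\tfrac\alpha4\big(\sqrt3-1-\tfrac4{10}-\tfrac1{10}\big)>\tfrac1{12}.
$$

Finally, some entry of $Up$ is negative. The last three entries of $\xi_1$ therefore sum to at most $1$, and $\langle e,\zeta\rangle\le-1/\sqrt3$. ∎

In the rest of this subsection, all constants in $O(\cdot)$ are absolute, and $\gamma$ is sufficiently small. We take $C_0\ge4\gamma^{-6}$, so that (5) gives

$$
k^{-1/2}\le\theta=O(\gamma^3),\qquad m\le\gamma^6,\qquad\epsilon\le\min\{\theta,\sqrt m\}. \tag{9}
$$

Each loss in (6) is a diagonal quadratic with curvatures in $[m,k]$, composed with a linear map within $O(\gamma^3)$ of the identity. Its Hessian thus lies between $\nu I$ and $KI$.

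Write $u=u_1=-u_2=(u^p,u^q,u^w)$, and define

$$
V=\omega D^\top u^q,\qquad v=(I-DD^\top)u^q,\qquad\chi=u^p+\theta\bar A^\top u^q .
$$

Then $(p,q,w,V,v,\chi,u^w)$, with $v\in\ker D^\top$, are linear coordinates for the state $(x,u)$. Set

$$
\begin{aligned}
E&=\|p\|^2+\|V\|^2+\gamma\langle p,V\rangle,&\rho&=mw+\epsilon\langle e,v\rangle,\\
H&=\langle Jp,V\rangle-\tfrac\gamma{144}\langle p,V\rangle,\qquad&w_0&=\epsilon k\lambda/m=\gamma\lambda\sqrt\kappa/2 .
\end{aligned}
$$

With $H_0=10^{-6}$ and $Q=6(6\|\bar A\|+1)$, let $\mathcal S$ be the compact set of states satisfying

$$
E\le30,\quad H\ge H_0,\quad\|q\|\le Q\theta,\quad\|v\|\le3k\lambda,\quad|w|\le4w_0,\quad\|\chi\|,|u^w|,|\rho|\le\gamma^3 .
$$

On $\mathcal S$, we have $\|p\|,\|V\|\le6$ and $H\le2\|p\|\|V\|$. In particular, $\|p\|\ge H_0/12$.

The next lemma describes one round started in $\mathcal S$, uniformly in $\tau$.

**Lemma 6.4.** *For each state in $\mathcal S$, there is a vector $\zeta$ with $\|\zeta\|\le\sqrt6$, satisfying the conclusions of Lemma 6.3, such that $\chi^+,(u^w)^+=O(\gamma^5)$ and*

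$$
\begin{aligned}
p^+&=p-\beta\gamma^3\big(V+\gamma p+O(\gamma^2)\big),\\
V^+&=V+\beta\gamma^3\big(p+\gamma D^\top\zeta+O(\gamma^2)\big),\\
v^+&=(1-h/k)v+\lambda\big((I-DD^\top)\zeta+O(\gamma^2)\big),\\
w^+&=w-\beta\rho+O(\beta\gamma^3\sqrt m),\\
\big(1+\beta(h-1)\big)q^+&=(1-\beta)q+\beta h\theta\big(\bar Ap+O(\gamma)\big).
\end{aligned}\tag{10}
$$

*Proof.* Write $z_i=(p_i,q_i,w_i)$, $a_i=z_i-x$, and $\delta_i=\|a_i\|+\gamma^3$. By (6),

$$
s_i=\big(0,\ \lambda(\xi_i-\sqrt3e)+(h-1)q_i,\ 0\big),\qquad\xi_i\in\partial\|\cdot\|_1(q_i+b),
$$

so $s_i=O(\delta_i)$. Computing the conjugate of the quadratic $f_i$ gives

$$
\begin{aligned}
2\Delta_i(z_i,G_i)={}&\gamma^{-4}\|G_i^p+\theta A_i^\top G_i^q-\gamma^4p_i\|^2\\
&+k\|q_i-\theta A_ip_i-\sigma_i\epsilon w_ie-G_i^q/k\|^2\\
&+m^{-1}|G_i^w+\sigma_i\epsilon\langle e,G_i^q\rangle-mw_i|^2 .
\end{aligned}
$$

By Lemma 3.3, each of the three terms is at most $\delta_i^2$. Substitute

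$$
G_i=-\sigma_iu-a_i-s_i,\qquad A_i=\bar A+\sigma_iD,\qquad u^q=DV/\omega+v.
$$

Using (9), $|\epsilon w|\le4\gamma^2\lambda$, and $1/(\omega k)\le\gamma^3\theta$, we obtain

$$
\begin{aligned}
a_i^p&=-\sigma_i\chi-\gamma^3V-\gamma^4p+O(\gamma^2\delta_i),\\
q_i&=\theta A_ip-\sigma_iv/k+O(\theta\delta_i),\\
a_i^w&=-\sigma_iu^w-\rho+O(\sqrt m\,\delta_i).
\end{aligned}\tag{11}
$$

The bounds defining $\mathcal S$ now give $\delta_i\le O(\gamma^3)+O(\gamma^2)\delta_i$. Hence $\delta_i=O(\gamma^3)$.

It follows that $y_i:=(q_i+b)/\theta=A_ip+\sqrt\gamma\,e+O(\gamma)$. The last three entries of $y_2$ are positive, since those of $A_2p$ vanish. Because $\|p\|\ge H_0/12$, Lemma 6.3 applies to $\zeta=(\xi_1-\xi_2)/2$.

By (3),

$$
x^++\beta\pi=x+\beta(\bar a+\bar s),\qquad u^+=u+\tfrac12(a_1+s_1-a_2-s_2),
$$

where $\pi=(0,(h-1)q^++O(\lambda),0)$. The first identity and (11) give the formulas for $p^+$, $w^+$, and $q^+$. The second gives

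$$
(u^q)^+=u^q+h\theta Dp-hv/k+\lambda\zeta+O(\gamma^3\theta).
$$

Applying $\omega D^\top$ and $I-DD^\top$, and using $\omega h\theta=\beta\gamma^3$, yields $V^+$ and $v^+$. Finally,

$$
\chi^+=\chi+\tfrac12(a_1^p-a_2^p)+O(\theta^2)=O(\gamma^5),\qquad(u^w)^+=u^w+\tfrac12(a_1^w-a_2^w)=O(\gamma^6).\qquad∎
$$

We now show that the iterates cannot leave $\mathcal S$.

**Lemma 6.5.** *The set $\mathcal S$ is invariant, and every trajectory in it satisfies $\liminf_r w^r\ge w_0/6$.*

*Proof.* The bounds on $\chi$ and $u^w$ are preserved by Lemma 6.4. We check the others in turn.

*Bounds on $E$ and $H$.* Expanding with (10) gives

$$
\begin{aligned}
E^+&=(1-\beta\gamma^4)E+\beta\gamma^4\big(2\langle V,D^\top\zeta\rangle+O(\gamma)\big),\\
H^+&=(1-\beta\gamma^4)H+\beta\gamma^4\Big(\langle Jp,D^\top\zeta\rangle+\tfrac{\|V\|^2-\|p\|^2}{144}+O(\gamma)\Big).
\end{aligned}
$$

Since $2\langle V,D^\top\zeta\rangle\le12\sqrt6<30$, we have $E^+\le30$. By Lemma 6.3, $\|p\|\le6$, and the arithmetic–geometric mean inequality,

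$$
\langle Jp,D^\top\zeta\rangle+\frac{\|V\|^2-\|p\|^2}{144}\ge\frac{6\|p\|+\|V\|^2}{144}\ge\frac{(3\|p\|\|V\|)^{2/3}}{48}\ge\frac{H_0^{2/3}}{48}>2H_0 .
$$

Thus $H^+\ge H_0$.

*Bounds on $q$ and $v$.* We have $h\|\bar Ap+O(\gamma)\|\le Q/3$, and our choice of $h$ ensures $|1-\beta|+\beta/3\le1+\beta(h-1)$. Hence $\|q^+\|\le Q\theta$. Also,

$$
\|v^+\|\le3k\lambda-3h\lambda+(\sqrt6+O(\gamma^2))\lambda\le3k\lambda.
$$

*Bound on $w$.* By (9), $mw_0=\sqrt h\,\gamma^5\sqrt{\beta km}\ge\gamma^2\sqrt m$. Therefore (10) gives

$$
w^+=(1-\beta m)w+\beta mw_0\Big(-\frac{\langle e,v\rangle}{k\lambda}+O(\gamma)\Big). \tag{12}
$$

Since $\|v\|\le3k\lambda$, it follows that $|w^+|\le4w_0$.

*Bound on $\rho$.* If $\beta km\le1$, the bounds on $w^+$ and $v^+$ give $|\rho^+|\le7mw_0=O(\gamma^5)$. If $\beta km>1$, then $\epsilon\lambda=\sqrt h\,\gamma^5\sqrt{\beta m/k}=O(\beta m\gamma^5)$. Since $v^+-v=O(\lambda)$, equation (10) then gives

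$$
\rho^+=(1-\beta m)\rho+O(\beta m\gamma^5).
$$

In both cases, $|\rho^+|\le\gamma^3$. This proves invariance.

By (10), $D^\top e=0$, and Lemma 6.3, every round satisfies

$$
\langle e,v^+\rangle\le(1-h/k)\langle e,v\rangle-\tfrac25\lambda.
$$

Thus $\limsup_r\langle e,v^r\rangle\le-k\lambda/5$, and (12) yields $\liminf_rw^r\ge w_0/6$. ∎

Fix $\gamma$ small enough for these lemmas. The state with $p=(1,0)^\top$, $V=Jp$, and all other coordinates zero lies in the interior of $\mathcal S$. Take its $u$-component as $u^1$. Lemma 6.5 then applies to an open set of initial models with $\|x^1\|\le2$. This proves part (b).

For part (a), we have $h=1$, and it remains to write (6) as a Lasso problem. All local and global models in a round are continuous functions of the state. On the compact set $\mathcal S$, their coordinates are therefore bounded in absolute value by some $M>0$. Set

$$
x^\star=(M,M,b,M),\qquad\xi^\star=(1,1,\sqrt3e,1)\in\partial\|\cdot\|_1(x^\star).
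$$

As the original losses and regularizer, take

$$
\frac1T\Big(f_i(x-x^\star)+\langle\sigma_iu^1-\lambda\xi^\star,x-x^\star\rangle\Big)\qquad\text{and}\qquad\frac\lambda T\|x\|_1 .
$$

This problem has solution $x^\star$. Its normalized form is (6), with $2\lambda\max\{-x_j-M,0\}$ added to $g$ for each of the three coordinates in $(p,w)$. The added terms are nonnegative and vanish at all models generated from $\mathcal S$, so they change no proximal step. Here $B_g=3\lambda/T$, and therefore

$$
\liminf_r\|x^r-x^\star\|\ge\frac{w_0}6=\frac\gamma{36}\sqrt\kappa\,TB_g,\qquad\|x^1-x^\star\|\le2\le\frac{TB_g}{\gamma^4\sqrt\beta}.
$$

Replacing every function $\varphi$ by $t^2\varphi(\cdot/t)$ multiplies $B_g$ and the iterates by $t$ and preserves $\mu$ and $L$. Thus any $B_g>0$ can be prescribed. Enlarging $C_0$ completes the proof of Theorem 3.5. ∎

### 6.4 Proof of Theorem 3.6

**Part (a).** Let $B=2TB_g$. The subgradients of the normalized $g$, and their differences, have norm at most $B$. Since $2f_i(z)\ge\nu\|z\|^2$ and $2f_i^*(G)\ge\|G\|^2/K$, Lemma 3.3 and (3) give

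$$
\nu\|z_i\|^2+\frac{\|G_i\|^2}K\le\|z_i-x\|^2+2\langle G_i,z_i\rangle=\|x\|^2+\|u_i+s_i\|^2-\|x-G_i\|^2 .
$$

Let $S=\overline{\|u_i\|^2}$. By (3), $\langle x^+,\pi\rangle\ge0$, and Young's inequality,

$$
\overline{\|G_i\|^2}\ge S^+,\qquad\overline{\|x-G_i\|^2}=\|x^++\pi\|^2+S^+\ge\|x^+\|^2+S^+,
$$

$$
\overline{\|u_i+s_i\|^2}\le(1+1/K)S+(1+K)B^2.
$$

Combining these inequalities yields

$$
\|x^+\|^2+(1+1/K)S^++\nu\overline{\|z_i\|^2}\le\|x\|^2+(1+1/K)S+(1+K)B^2 .
$$

Moreover, $x^+-\bar z=\bar s-\pi$, so $\|x^+\|^2\le2\overline{\|z_i\|^2}+2B^2$. Telescoping gives $\mathcal R\le2B^2+2(1+K)B^2/\nu$, which implies (a).

**Part (b).** Let $\Gamma=\overline{\Delta_i(x^+,G_i)}$ and $\delta=\|x^+-x\|$. The Fenchel–Young inequality and $\bar G+\pi=x-x^+$ imply

$$
F(y)\ge F(x^+)+\langle x-x^+,y-x^+\rangle-\Gamma\qquad\text{for all }y.
$$

Taking $y=x$ and $y=0$, and using $F(x^+)\ge\frac\nu2\|x^+\|^2$, we get

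$$
F(x^+)\le F(x)-\delta^2+\Gamma,\qquad F(x^+)\le2\Gamma+2\delta^2/\nu. \tag{13}
$$

Let $r\ge2$. Nonexpansiveness of $P_g$ and (3) give $X\le\overline{\|u_i^+-u_i\|^2}\le\overline{\|G_i-G_i^-\|^2}$. By (8) and Lemma 3.3,

$$
\sqrt X\le\sqrt{2K\Gamma}+K\delta+\sqrt{2K\Gamma^-},\qquad\sqrt{2\Gamma}\le\sqrt Y+\sqrt{KX}\le\delta+(1+\sqrt K)\sqrt X .
$$

For $K\le1/100$, these imply $\sqrt{2\Gamma}\le\frac87\delta+\frac18\sqrt{2\Gamma^-}$. Hence $\Gamma\le\frac34\delta^2+\frac18\Gamma^-$.

Set $\Psi=F(x^+)+\Gamma/5$. Together with (13) and $\nu\le1/100$, the last bound gives

$$
\Psi\le\Psi^--\Big(\frac{\delta^2}{10}+\frac{\Gamma^-}{20}\Big),\qquad\Psi\le\frac{21}\nu\Big(\frac{\delta^2}{10}+\frac{\Gamma^-}{20}\Big).
$$

Thus $\Psi\le(1-\nu/22)\Psi^-$. Since $\Psi\ge\frac\nu2\|x^+\|^2$, part (b) follows. ∎

### 6.5 Proof of Corollary 3.7

Assume $\kappa>4C_0$, since otherwise the claim is trivial. If (5) holds, Theorem 3.5 gives a factor of at least $1$. In the two remaining cases, we take $d=1$ and $g=0$.

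If $L\tilde\eta<C_0$, use identical losses $\nu x^2/2$. Each round multiplies $x$ by

$$
1-\beta\big(1-(1-\nu/\tau)^\tau\big)\ge1-\beta\nu\ge1-C_0/\kappa.
$$

If $\nu>1/C_0$, then $\tau\ge K>\kappa/C_0>4$. Use two losses $k_ix^2/2$ with $k_1=K$ and $k_2=K/2$. Then $z_i-x=-\phi_i(k_ix+u_i)$, where

$$
\phi_i=\frac1\tau\sum_{t<\tau}(1-k_i/\tau)^t,\qquad0<\phi_1<\phi_2\le2/K .
$$

Each round multiplies the state $(x,u_1)$ by $I-\mathcal M$, where

$$
\mathcal M=\frac12\begin{pmatrix}\beta(k_1\phi_1+k_2\phi_2)&\beta(\phi_1-\phi_2)\\k_1\phi_1-k_2\phi_2&\phi_1+\phi_2\end{pmatrix}.
$$

We have $0<\det\mathcal M=\frac\beta2\phi_1\phi_2(k_1+k_2)\le\phi_2\operatorname{tr}\mathcal M$. One eigenvalue has modulus at least $\frac12\operatorname{tr}\mathcal M$, so the other has modulus at most $2\phi_2\le4/K$. An eigenvector for the latter has a nonzero first component, because $\phi_1\ne\phi_2$. Normalize that component to $1$ and start from the real part of the eigenvector. Then

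$$
\limsup_r|x^r|^{1/r}\ge1-4/K\ge1-4C_0/\kappa .
$$

This completes the proof of Corollary 3.7. ∎
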